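\documentclass[prx,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\newtheorem*{theorem}{Theorem}
\newtheorem*{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\T}{^{\intercal}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\taur}{\tau_{\mathrm r}}
\newcommand{\tauu}{\tau_{\mathrm u}}
\newcommand{\taue}{\tau_{\mathrm e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Thermodynamic Linear Algebra from One Dissipation Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Coupled harmonic oscillators in a heat bath can solve linear systems, invert matrices, solve Lyapunov equations and estimate determinants. Aifer \emph{et al.} bounded the time that an ideal Langevin device needs for these tasks on symmetric positive definite matrices. Here we derive their scalings from one lemma about a single damped oscillator. The lemma holds for every mass, including zero, and it holds before equilibrium is reached. It therefore replaces the separate overdamped and underdamped analyses and all of the equilibration estimates. We recover the four overdamped scalings, and the underdamped scalings for linear systems, inverses and determinants. Determinants are read from the work done in a single slow ramp of the potential. The remaining claim, for underdamped Lyapunov equations, is true only when the two input matrices commute. We recover its scaling for noncommuting inputs on a device with programmable damping.
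\end{abstract}

\maketitle

\section{Introduction}

Linear systems, inverses and determinants account for much of the cost of scientific computing, and there is long-standing interest in letting a physical system compute them. Aifer \emph{et al.}~\cite{tla} proposed using thermal fluctuations for this purpose. A matrix is encoded in the couplings of $d$ oscillators, and the answer is read from their mean position, their covariance or their free energy. The main result of Ref.~\cite{tla} is that the analog time required grows at most as $d$ for linear systems and determinants, and as $d^2$ for inverses and Lyapunov equations, with explicit dependence on conditioning and accuracy.

That derivation has several independent parts. Overdamped and underdamped dynamics are analyzed separately, the latter through oscillatory solutions and an induced energy norm. In each regime an equilibration time is estimated, after which the device is treated as exactly stationary. The determinant bound uses thermodynamic length, and assumes an estimator that attains the Cram\'er--Rao bound.

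Later work has demonstrated matrix inversion in hardware~\cite{melanson} and extended the stationary calculation to matrix exponentials~\cite{duffield}. (See also Refs.~\cite{rolandi,moroder} on energy costs and faster initialization.) For general potentials under overdamped dynamics, finite-time guarantees for free energy estimation are available through Poincar\'e inequalities~\cite{andrieu}, and through Girsanov's theorem and optimal transport~\cite{guo}. These two papers are the closest precedents for our treatment of determinants.

In this work we show that two elementary facts about one oscillator suffice for all four problems. First, a certain quadratic function decreases along every noiseless motion, whatever the mass, provided the spring never stiffens. Second, under the same condition, a covariance that starts below its thermal value stays below it. Each runtime bound then follows from a short computation of a bias and a variance, starting from the actual initial state. Several bounds improve along the way. We also correct the underdamped Lyapunov claim of Ref.~\cite{tla}.

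The ingredients have precedents. Our quadratic function is of a kind familiar from inertial optimization~\cite{su} and underdamped sampling~\cite{cheng}. For a fixed spring it is, up to constants, one of the quadratic solutions of the Poisson equation used to compute asymptotic variances~\cite{duncan,chak}. The covariance comparison is a Gaussian counterpart of the propagation of Poincar\'e inequalities in Ref.~\cite{andrieu}. Integrating the equation of motion to control an average is the idea behind Polyak--Ruppert averaging~\cite{polyak}, and the ramp is a form of thermodynamic integration~\cite{kirkwood}. Like Refs.~\cite{tla,duffield}, we use Isserlis's formula for fourth moments. Our contribution is the reduction of the whole analysis to one lemma.

\section{Results}

\subsection{Algorithmic Scaling}

Let $A$ be a symmetric positive definite (SPD) $d\times d$ matrix, with eigenvalues $\alpha_j$, spectral norm $\|A\|$ and condition number $\kappa=\|A\|/\alpha_{\min}$. The device has mass $M\geq0$, damping $\gamma>0$ and inverse temperature $\beta$. It obeys
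\begin{equation}\label{eq:device}
M\,dx=p\,dt,\qquad d(\gamma x+p)=-(Ax-b)\,dt+\sqrt{2\gamma/\beta}\;R^{1/2}dw ,
\end{equation}
where $w$ is a standard Brownian motion, and $R=\I$ except when a Lyapunov equation is being solved. For $M>0$ these are the Langevin equations with inertia. For $M=0$ they force $p=0$ and give the overdamped equation. As in Ref.~\cite{tla}, the device starts from
\begin{equation}\label{eq:start}
x(0)\sim\mathcal N[0,\beta^{-1}\|A\|^{-1}\I],\qquad p(0)\sim\mathcal N[0,\beta^{-1}M\I],
\end{equation}
with $x(0)$, $p(0)$ and $w$ independent. Brackets denote expectations, and a bar denotes the time average over $[t_0,t_0+\tau]$. The two relaxation times of Ref.~\cite{tla} enter through a single combination:
\begin{equation}
\taur=\frac{\gamma}{\|A\|},\qquad \tauu=\frac{2M}{\gamma},\qquad \tau_*=\kappa\taur+\tauu .
\end{equation}

\begin{theorem}
Let $0<\varepsilon,\delta\leq1$, and let $t_0\geq0$ be arbitrary. For the device \eqref{eq:device} started from \eqref{eq:start}, each of the following error bounds holds with probability at least $1-\delta$.
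\begin{enumerate}
\item[(a)] \emph{Linear system.} Let $M\geq0$, $R=\I$ and $b\neq0$. Then
\[
\|A\bar x-b\|\leq\varepsilon\|b\|\qquad\text{if}\qquad
\tau\geq\max\Big\{\frac{48\,d\,\|A\|}{\beta\|b\|^2\varepsilon^2\delta}\,\taur,\ \frac{4\tau_*}{\varepsilon}\Big\}.
\]
\item[(b)] \emph{Inverse and Lyapunov equation.} Let $b=0$, and let $\Sigma$ solve $A\Sigma+\Sigma A=2R/\beta$. Suppose either that $M\geq0$ and $R=\I$, so that $\beta\Sigma=A^{-1}$, or that $M=0$ and $R$ is SPD with $\|R\|=1$. Then
\[
\|\overline{xx\T}-\Sigma\|_F\leq\varepsilon\|\Sigma\|\qquad\text{if}\qquad
\tau\geq\frac{3d^2}{\varepsilon^2\delta}\,\tau_* .
\]
\item[(c)] \emph{Determinant.} Let $M\geq0$, $R=\I$, $b=0$ and $\kappa>1$. Replace $A$ in Eq.~\eqref{eq:device} by the ramp \eqref{eq:ramp}, and let $W$ be the work done. Then
\[
\big|d\ln\|A\|+2\beta W-\ln\det A\big|\leq\varepsilon\qquad\text{if}\qquad
\tau\geq\frac{3d\ln^2\kappa}{\varepsilon^2\delta}\,\tau_* .
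\]
\end{enumerate}
\end{theorem}

The complete proof is in Appendices~\ref{app:lemma}--\ref{app:det} of the Supplemental Information. Table~\ref{tab} compares the theorem with Tables~I and~II of Ref.~\cite{tla}. That paper takes $\tauu=0$ in the overdamped regime and counts $\tauu$ as proportional to $\kappa\taur$ in the underdamped regime, so $\tau_*=O(\kappa\taur)$ in both.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{c|c|c|c}
\textbf{Problem}&\textbf{Ref.~\cite{tla}, overdamped}&\textbf{Ref.~\cite{tla}, underdamped}&\textbf{Here, both regimes}\\ \hline
Linear System&$O(d\kappa^2\varepsilon^{-2})$&$O(d\kappa^{3/2}\varepsilon^{-2})$&$O(d\varepsilon^{-2}+\kappa\varepsilon^{-1})$\\
Matrix Inverse&$O(d^2\kappa\varepsilon^{-2})$&$O(d^2\kappa^2\varepsilon^{-2})$&$O(d^2\kappa\varepsilon^{-2})$\\
Lyapunov Equation&$O(d^2\kappa\varepsilon^{-2})$&$O(d^2\kappa^2\varepsilon^{-2})^\dagger$&$O(d^2\kappa\varepsilon^{-2})^\ddagger$\\
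Matrix Determinant&$O(d\kappa\ln^3\!\kappa\;\varepsilon^{-2})$&$O(d\kappa\ln^3\!\kappa\;\varepsilon^{-2})$&$O(d\kappa\ln^2\!\kappa\;\varepsilon^{-2})$
\end{tabular}
\caption{\textbf{Analog runtimes in units of $\taur$.} Here $\kappa\geq2$, $\varepsilon\leq1$ and $\tauu=O(\kappa\taur)$, while $\delta$ and $\beta\|b\|^2/\|A\|$ are fixed. Errors are measured as in the theorem. $^\dagger$Valid only when $AR=RA$. $^\ddagger$In the underdamped regime this entry uses the modified device of Appendix~\ref{app:lyap}, with $\tauu=\taur$.}
\label{tab}
\end{table}

\subsection{Solving Linear Systems}

Integrating Eq.~\eqref{eq:device} over the averaging window gives
\begin{equation}\label{eq:balance}
\tau\,(A\bar x-b)=\sqrt{2\gamma/\beta}\;\Delta w-\Delta(\gamma x+p),
\end{equation}
where $\Delta$ denotes the change across the window. The residual is thus the averaged noise, which does not involve $A$, plus a boundary term. Only the boundary term needs an estimate.

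\begin{tcolorbox}[title={Linear System Protocol}]
\begin{enumerate}
\item Switch on the potential $\frac12x\T Ax-b\T x$.
\item Average $x$ for the time $\tau$ in part (a), starting at once if desired. Output $\bar x$.
\end{enumerate}
\end{tcolorbox}

This is the protocol of Ref.~\cite{tla} with the waiting period made optional, and the relative residual is the error criterion used there. The relative error in $\bar x$ itself can be $\kappa$ times larger.

\subsection{Estimating Inverses and Solving Lyapunov Equations}

The error of a time-averaged second moment depends on how long the device remembers its state. Because the dynamics are linear, that memory is a noiseless motion. We need only the time integral of its square, which the lemma bounds without solving the equation of motion.

\begin{tcolorbox}[title={Inverse and Lyapunov Protocol}]
\begin{enumerate}
\item Switch on the potential $\frac12x\T Ax$. For inversion use $R=\I$. For a Lyapunov equation use an overdamped device with the given $R$.
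\item Average $xx\T$ for the time $\tau$ in part (b). Output $\beta\,\overline{xx\T}$ for $A^{-1}$, or $\overline{xx\T}$ for $\Sigma$.
\end{enumerate}
\end{tcolorbox}

These are again the protocols of Ref.~\cite{tla} without the wait. The restriction to $M=0$ for general $R$ cannot be dropped: when $M>0$ and $AR\neq RA$, the time average converges to a matrix other than $\Sigma$. Appendix~\ref{app:lyap} proves this, and shows that placing $A$ in the damping restores the result.

\subsection{Estimating Determinants}

The initial state \eqref{eq:start} is the equilibrium state for the coupling matrix $\|A\|\I$. If the couplings are slowly relaxed to $A$, the work done approximates the free energy difference $(\ln\det A-d\ln\|A\|)/2\beta$. Reference~\cite{tla} estimates this difference from many work measurements. We use a single one, along a path that can be set up without diagonalizing $A$.

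\begin{tcolorbox}[title={Determinant Protocol}]
\begin{enumerate}
\item With $\tau$ as in part (c), apply the potential $\frac12x\T A(t)x$ for $0\leq t\leq\tau$, where
\begin{equation}\label{eq:ramp}
A(t)=A+\lambda(t)\,(\|A\|\I-A),\qquad \lambda(t)=\frac{\kappa^{1-t/\tau}-1}{\kappa-1}.
\end{equation}
\item Record the work $W=\frac12\int_0^\tau x\T\dot A\,x\,dt$. Output $d\ln\|A\|+2\beta W$.
\end{enumerate}
\end{tcolorbox}

When $\kappa=1$ the answer is $d\ln\|A\|$ and no run is needed.

\section{Discussion}

The proof is short for two reasons. The variable $\gamma x+p$ obeys the same equation for every mass, so the damping regimes never have to be separated. In addition, the assumed initial state belongs to the stiffest potential in the problem. Every protocol only softens the springs, whether suddenly or slowly, and so the equilibrium fluctuations bound the actual ones from the first instant. The initial transient and the lag behind the ramp are then controlled by the same integral that controls the variance.

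All of our bounds are upper bounds on the analog time of an ideal device. They support the comparison with digital methods in Ref.~\cite{tla} on the terms used there, and do not account for loading the matrix, imprecise components or energy. We make no claim of optimality. In particular, the overdamped determinant rate is not offered as an improvement on what the general theory of Ref.~\cite{guo} can give. The advantage of the present argument is that it is elementary and covers inertia at no extra cost.

\section{Methods}

\subsection{Assumptions}

We use the idealizations of Ref.~\cite{tla}. The dynamics and the initial state are exactly \eqref{eq:device} and \eqref{eq:start}. The potential can be set and varied without error, and time averages and work can be read without error. The numbers $\|A\|$ and $\kappa$ are available for choosing the parameters, and $R$ is normalized to $\|R\|=1$. Only the modified device of Appendix~\ref{app:lyap} needs more, namely a programmable damping matrix.

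We take for granted the solution of a linear stochastic differential equation by variation of constants, and the resulting equation for its covariance~\cite{gardiner}. We also use Isserlis's formula~\cite{isserlis}: for centered jointly Gaussian variables,
\begin{equation}\label{eq:isserlis}
\Cov(X_1X_2,X_3X_4)=\av{X_1X_3}\av{X_2X_4}+\av{X_1X_4}\av{X_2X_3}.
\end{equation}

\subsection{Timing Parameters}

Besides its scalings, Ref.~\cite{tla} lists explicit waiting and integration times for linear systems and inverses, in its Eqs.~(28) and (30)--(32). The theorem does not rely on them, but they can be recovered with their constants as follows.

Let $g_j(t)$ be the noiseless motion of mode $j$ released from rest at unit displacement. For $M=0$ it is $e^{-\alpha_jt/\gamma}$. In the underdamped regime, where $\zeta=\gamma/\sqrt{4M\alpha_{\min}}<1$, it is $e^{-t/\tauu}$ times a sinusoid of amplitude $(1-\gamma^2/4M\alpha_j)^{-1/2}$. Hence $|g_j(t)|\leq\chi e^{-t/\taue}$, where
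\[
(\chi,\taue)=(1,\kappa\taur)\qquad\text{or}\qquad(\chi,\taue)=\Big(\sqrt{\tfrac{1+\zeta}{1-\zeta}},\ \tauu\Big),
\]
respectively. In both cases $\tau_*\leq3\taue$. By Eqs.~\eqref{eq:mean} and \eqref{eq:deficit}, the relative errors of the mean and covariance at time $t_0$ are at most $\max_j|g_j(t_0)|$ and $\max_jg_j(t_0)^2$. They are therefore within tolerances $\varepsilon_{\mu0}$ and $\varepsilon_{\Sigma0}$ once
\begin{equation}\label{eq:wait}
t_0\geq\taue\max\big\{\ln(\chi/\varepsilon_{\mu0}),\ \tfrac12\ln(\chi^2/\varepsilon_{\Sigma0})\big\}.
\end{equation}

The integration times of Ref.~\cite{tla} are computed in the stationary state. There the modes are independent, with autocovariances $g_j(|t-s|)/\beta\alpha_j$. We have $\int_0^\infty|g_j|\leq\chi\taue$, and Eq.~\eqref{eq:dissipation} gives $\int_0^\infty g_j^2\leq\tau_*/2$. Using the equality in Eq.~\eqref{eq:fourth} for the second bound,
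\begin{equation}\label{eq:stationary}
\av{\|A\bar x-b\|^2}\leq\frac{2\chi d\|A\|\taue}{\beta\tau},\qquad
\av{\|\overline{xx\T}-\Sigma\|_F^2}\leq\frac{3d(d+1)\|\Sigma\|^2\taue}{\tau}.
\end{equation}
The waiting time \eqref{eq:wait}, and the integration times obtained from \eqref{eq:stationary} by Markov's inequality, are no larger than those listed in Ref.~\cite{tla}.

\pagebreak
\appendix
\begin{center}
\Large Supplemental Information
\end{center}

Appendix~\ref{app:lemma} proves the lemma, and Appendices~\ref{app:mean}--\ref{app:det} deduce the three parts of the theorem. Appendix~\ref{app:lyap} treats Lyapunov equations with inertia. We work throughout in an orthonormal eigenbasis of $A$.

\section{The Dissipation Inequality}\label{app:lemma}

With $b=0$, each coordinate of Eq.~\eqref{eq:device} is a \emph{mode}, by which we mean a centered solution of
\begin{equation}\label{eq:mode}
M\,dy=p\,dt,\qquad dq=-a\,y\,dt+\sqrt{2\gamma\theta_0}\,dw,\qquad q=\gamma y+p .
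\end{equation}
Here $\theta_0$ is the temperature of the mode. The stiffness $a>0$ may depend smoothly on time, subject to
\[
\dot a\leq0,\qquad \gamma/a+2M/\gamma\leq\tau_* .
\]
The state $z=(y,p)$ has drift $-Fz$ and noise covariance $\theta_0N\,dt$. We write $K$ for its Gibbs covariance at unit temperature:
\[
F=\begin{pmatrix}0&-1/M\\ a&\gamma/M\end{pmatrix},\qquad
N=\begin{pmatrix}0&0\\0&2\gamma\end{pmatrix},\qquad
K=\begin{pmatrix}1/a&0\\0&M\end{pmatrix}.
\]
When $M=0$, read $z=y$, $F=a/\gamma$, $N=2/\gamma$ and $K=1/a$. In either case $FK+KF\T=N$.

A \emph{free motion} is a solution of $\dot z=-Fz$. Let $\Phi(t,s)$ be its propagator, so that $g(t,s)=\Phi_{11}(t,s)$ is the position after release from rest at $y=1$ at time $s$. Let $\hat y_s(t)$ be the position of the free motion that leaves from the actual state $z(s)$. By linearity, $y(t)-\hat y_s(t)$ is centered and depends only on the noise increments during $[s,t]$. It is therefore independent of everything up to time $s$.

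\begin{lemma}
Along any free motion, the function $V=q^2+Ma\,y^2$ satisfies
\begin{equation}\label{eq:dissipation}
V(t)+2\gamma\int_s^t a\,y^2\,du\leq V(s)\qquad(s\leq t).
\end{equation}
If the covariance $C$ of a mode satisfies $C(0)\preceq\theta K(0)$ for some $\theta\geq\theta_0$, then for $0\leq s\leq t$,
\begin{equation}\label{eq:three}
\av{y(s)^2}\leq\frac{\theta}{a(s)},\qquad
\av{q(s)^2}\leq\theta\gamma\tau_*,\qquad
\int_s^t a(u)\av{\hat y_s(u)^2}\,du\leq\frac{\theta\tau_*}{2}.
\end{equation}
\end{lemma}

\begin{proof}
Along a free motion,
\[
\dot V=-2aqy+2apy+M\dot a\,y^2\leq-2\gamma a\,y^2,
\]
which gives \eqref{eq:dissipation}. The covariance obeys $\dot C=-FC-CF\T+\theta_0N$. The deficit $D=\theta K-C$ therefore obeys $\dot D=-FD-DF\T+E$, where $E=\theta\dot K+(\theta-\theta_0)N\succeq0$. Hence
\begin{equation}\label{eq:deficit}
D(t)=\Phi(t,0)D(0)\Phi(t,0)\T+\int_0^t\Phi(t,s)E(s)\Phi(t,s)\T ds\succeq0 .
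\end{equation}
It follows that $\av{y^2}\leq\theta/a$ and $\av{q^2}\leq\av V\leq\theta(\gamma^2/a+2M)\leq\theta\gamma\tau_*$ at all times. For the last bound, apply \eqref{eq:dissipation} to the free motion leaving from $z(s)$ and take expectations.
\end{proof}

\section{Time Average of the Position}\label{app:mean}

We prove part (a). Write $x=\av x+y$. Each $y_j$ is a mode with $a=\alpha_j$, and the lemma applies with $\theta=\theta_0=1/\beta$ because $\alpha_j\leq\|A\|$. As in Eq.~\eqref{eq:balance}, $\tau\alpha_j\bar y_j=\sqrt{2\gamma/\beta}\,\Delta w_j-\Delta q_j$. By \eqref{eq:three}, the root mean square of the right side is at most $\sqrt{2\gamma\tau/\beta}+2\sqrt{\gamma\tau_*/\beta}$. Since $\tau\geq\tau_*$ and $(\sqrt2+2)^2<12$,
\begin{equation}\label{eq:meanvar}
\av{\|A\bar y\|^2}\leq\frac{12\,d\gamma}{\beta\tau}\leq\delta\Big(\frac{\varepsilon\|b\|}{2}\Big)^2 .
\end{equation}

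The mean error $\av x-A^{-1}b$ is a free motion released from rest at $-A^{-1}b$, so
\begin{equation}\label{eq:mean}
\alpha_j\av{x_j(t)}-b_j=-b_j\,g_j(t,0).
\end{equation}
Along the free motion $g_j$ we have $\tau\alpha_j\bar g_j=-\Delta q$, and \eqref{eq:dissipation} gives
\[
|q|\leq\sqrt{\gamma^2+M\alpha_j}\leq\gamma+\frac{M\alpha_j}{2\gamma}\leq\alpha_j\tau_* .
\]
Thus $\|A\av{\bar x}-b\|\leq2\|b\|\tau_*/\tau\leq\varepsilon\|b\|/2$. Markov's inequality applied to \eqref{eq:meanvar} completes the proof. \qed

\section{Time Average of the Second Moments}\label{app:cov}

We prove part (b). The device has a stationary Gaussian state with position covariance $\Sigma$. For $R=\I$ it is the Gibbs state, and for $M=0$ the Lyapunov equation is itself the condition for stationarity. Mode $j$ has $a=\alpha_j$, temperature $\theta_0=R_{jj}/\beta=\alpha_j\Sigma_{jj}$ and stationary covariance $\theta_0K$. The modes need not be independent.

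Take $\theta=\alpha_j\|\Sigma\|\geq\theta_0$. The initial state satisfies the hypothesis of the lemma. Indeed, $2/\beta=\|A\Sigma+\Sigma A\|\leq2\|A\|\|\Sigma\|$ bounds its position variance by $\|\Sigma\|=\theta/a$. When $M>0$ we have $\theta_0=1/\beta$, so its momentum variance is at most $M\theta$. Dividing the last bound of \eqref{eq:three} by $\alpha_j$ and summing over modes, with $S=d\|\Sigma\|$, we get
\begin{equation}\label{eq:S}
\av{\|x(s)\|^2}\leq S,\qquad\int_s^\infty\av{\|\hat x_s(t)\|^2}\,dt\leq\frac{S\tau_*}{2}.
\end{equation}
The same bounds hold for a stationary run $x'$.

\emph{Bias.} The noise after time $0$ contributes equally to the second moments of $x$ and $x'$. Hence $\av{xx\T}-\Sigma=\av{\hat x_0\hat x_0\T}-\av{\hat x'_0(\hat x'_0)\T}$ at each time. Since $\|vv\T\|_F=\|v\|^2$, Eq.~\eqref{eq:S} gives
\[
\|\av{\overline{xx\T}}-\Sigma\|_F\leq S\tau_*/\tau .
\]

\emph{Variance.} For $s\leq t$, put $G=\av{x(t)x(s)\T}=\av{\hat x_s(t)x(s)\T}$. By Eq.~\eqref{eq:isserlis} and the Cauchy--Schwarz inequality,
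\begin{equation}\label{eq:fourth}
\sum_{i,j}\Cov\big(x_i(t)x_j(t),\,x_i(s)x_j(s)\big)=(\tr G)^2+\tr(G^2)\leq2\av{\|x(s)\|^2}\av{\|\hat x_s(t)\|^2}.
\end{equation}
By \eqref{eq:S}, the integral of the right side over $t\geq s$ is at most $S^2\tau_*$. Integrating over $s$ in the window and multiplying by $2/\tau^2$ gives $\sum_{i,j}\Var(\overline{x_ix_j})\leq2S^2\tau_*/\tau$.

Adding the squared bias and using $\tau\geq\tau_*$,
\begin{equation}\label{eq:mse}
\av{\|\overline{xx\T}-\Sigma\|_F^2}\leq3S^2\tau_*/\tau .
\end{equation}
This is at most $\delta\varepsilon^2\|\Sigma\|^2$, and Markov's inequality completes the proof. \qed

For inversion one may instead take $\theta=1/\beta$, which gives $S=\tr\Sigma\leq\sqrt d\,\|\Sigma\|_F$. If the error is measured relative to $\|\Sigma\|_F$, as in the main text of Ref.~\cite{tla}, then $\tau\geq3d\tau_*/(\varepsilon^2\delta)$ already suffices.

\section{Work Along the Ramp}\label{app:det}

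We prove part (c). Under the ramp \eqref{eq:ramp} the modes are independent, and the stiffness $a_j(t)$ decreases from $\|A\|$ to $\alpha_j$. The softest mode has $a_{\min}(t)=\|A\|e^{-rt}$, where $r=(\ln\kappa)/\tau$. It also changes fastest, so $|\dot a_j|\leq|\dot a_{\min}|=ra_{\min}\leq ra_j$. The error of the output is $\sum_jZ_j$, where, dropping the index,
\[
Z=\int_0^\tau\dot a\,\Big(\beta y^2-\frac1a\Big)dt .
\]
The lemma applies with $\theta=\theta_0=1/\beta$ and $D(0)=0$.

\emph{Bias.} Equation~\eqref{eq:deficit} gives
\[
\frac1{a(t)}-\beta\av{y(t)^2}=\int_0^tg(t,s)^2\,\frac{|\dot a(s)|}{a(s)^2}\,ds ,
\]
and Eq.~\eqref{eq:dissipation} gives $\int_s^\tau a(t)g(t,s)^2dt\leq(\gamma^2+Ma(s))/2\gamma\leq a(s)\tau_*/2$. Therefore
\[
0\leq\av Z\leq r^2\int_0^\tau\frac{ds}{a(s)}\int_s^\tau a(t)\,g(t,s)^2\,dt\leq\tfrac12r^2\tau\tau_* .
\]

\emph{Variance.} For $s\leq t$, Eq.~\eqref{eq:isserlis} gives $\Cov(y(s)^2,y(t)^2)=2\av{y(s)\hat y_s(t)}^2\leq2\av{y(s)^2}\av{\hat y_s(t)^2}$. By \eqref{eq:three},
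\[
\Var Z\leq4r^2\int_0^\tau ds\;\beta a(s)\av{y(s)^2}\int_s^\tau dt\;\beta a(t)\av{\hat y_s(t)^2}\leq2r^2\tau\tau_* .
\]

Put $\eta=d\,r^2\tau\tau_*=d\,\tau_*\ln^2\kappa/\tau$, so that $\eta\leq\varepsilon^2\delta/3\leq1$. Summing over the independent modes, the mean square error is at most $2\eta+\eta^2/4\leq3\eta\leq\varepsilon^2\delta$. Markov's inequality completes the proof of the theorem. \qed

\section{The Lyapunov Equation with Inertia}\label{app:lyap}

\subsection{Stationary Covariance of the Original Device}

Let $M>0$ and $b=0$, and let $R$ be SPD with $\|R\|=1$. The Supplemental Information of Ref.~\cite{tla} asserts that the stationary position covariance $Q$ of the device \eqref{eq:device} solves the Lyapunov equation. With $X=\av{xp\T}$ and $P=\av{pp\T}$, the conditions for stationarity are
\[
X+X\T=0,\qquad P=MQA+\gamma X,\qquad AX+X\T A+\frac{2\gamma}{M}P=\frac{2\gamma}{\beta}R .
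\]
The symmetric and antisymmetric parts of the second equation give $2P=M(AQ+QA)$ and $2\gamma X=M(AQ-QA)$. Substituting in the third,
\begin{equation}\label{eq:Q}
\Big(\alpha_i+\alpha_j+\frac{M}{2\gamma^2}(\alpha_i-\alpha_j)^2\Big)Q_{ij}=\frac{2R_{ij}}{\beta}.
\end{equation}
This second-order Lyapunov equation is known from oscillators coupled to several heat baths~\cite{polettini}. It shows that $Q=\Sigma$ if and only if $AR=RA$. For example, take $A=\operatorname{diag}(1,3)$, $\gamma=1$ and $M=2$, which is underdamped. Any $R$ with $R_{12}\neq0$ then gives $Q_{12}=\Sigma_{12}/2\neq\Sigma_{12}$.

The argument of Appendix~\ref{app:cov} applies with $Q$ in place of $\Sigma$. From the initial state \eqref{eq:start}, we may take $\theta=1/\beta$ because $R_{jj}\leq1$. This gives \eqref{eq:mse} with $S=\tr(A^{-1})/\beta$, so the time average converges to $Q$ in mean square. From the stationary state, which is the setting of the calculation in Ref.~\cite{tla}, we may take $\theta=\alpha_j\|Q\|$ and $S=d\|Q\|$. The convergence rate claimed there is therefore valid, but the limit is the desired one only for commuting inputs.

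\subsection{Exchanging Stiffness and Damping}

For general $R$, keep the noise and the initial state, and use the device
\begin{equation}\label{eq:swap}
M\,dx=p\,dt,\qquad d(\Gamma x+p)=-\|A\|\,x\,dt+\sqrt{2\gamma/\beta}\;R^{1/2}dw,\qquad\Gamma=\gamma A/\|A\| .
\end{equation}
\emph{For this device, the conclusion of part (b) holds for every $M>0$ and every SPD $R$ with $\|R\|=1$, with $\tau_*$ replaced by $\taur+\kappa\tauu$.}

To prove this, note that the moments $Q=\Sigma$, $X=0$, $P=M\|A\|\Sigma$ are stationary. With $X=0$ the conditions reduce to $P=M\|A\|Q$ and $(\Gamma P+P\Gamma)/M=2\gamma R/\beta$, and the latter is the Lyapunov equation. Coordinate $j$ is a mode with stiffness $a=\|A\|$, temperature $\theta_0=\|A\|\Sigma_{jj}$ and damping $\gamma_j=\gamma\alpha_j/\|A\|\in[\gamma/\kappa,\gamma]$. Thus $\gamma_j/a+2M/\gamma_j\leq\taur+\kappa\tauu$. Its initial and stationary covariances are $K/\beta$ and $\theta_0K$, and both are dominated by $\theta K$ for $\theta=\|A\|\|\Sigma\|$. The lemma gives \eqref{eq:S} with $S=d\|\Sigma\|$, and the rest of Appendix~\ref{app:cov} is unchanged. \qed

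With $\tauu$ proportional to $\kappa\taur$, this is the runtime $O(d^2\kappa^2\varepsilon^{-2})$ listed in Ref.~\cite{tla}. Every mode of \eqref{eq:swap} is underdamped as soon as $\tauu>\taur/2$, so one may also choose $\tauu=\taur$, which gives $O(d^2\kappa\varepsilon^{-2})$.

\end{document}
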